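\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nN}[1]{[\![#1]\!]}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{\bf Group Model Selection With No Samples to Spare:\\
Well-Conditioned Designs Beyond the Radon--Hurwitz Barrier}
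\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear model that involves $k$ groups of $r$ predictors needs at least
$n=rk$ samples. This paper asks whether a design with exactly that many samples
can be well conditioned on every choice of $k$ out of $m$ groups. Random designs
cannot. For $k=2$, the question is how many half-dimensional subspaces can have
worst-case group coherence bounded away from one. The classical Radon--Hurwitz
construction gives a number polynomial in $r$, and a theorem of Adams prevents
any linear construction from doing better. We prove that, for every fixed $k$
and every $r\geq\exp(C_k(\log\log m)^3)$, there is a real design with $n=rk$ in
which all $k$-group submatrices have condition number bounded by a function of
$k$ alone. In particular, $\R^{2r}$ contains $\exp(\exp(c(\log r)^{1/3}))$
subspaces of dimension $r$ whose principal angles all exceed an absolute
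constant. This holds for all large $r$, odd or even. As a consequence, stable
group model selection for all models and all regression coefficients is possible
at the exact algebraic limit on the sample size.
\end{abstract}

\section{Introduction}
\subsection{Motivation and Background}
Predictors in a regression problem often come in groups, such as the genes of a
pathway or the waveforms assigned to one user of a network. With $m$ groups of
$r$ predictors and $n$ samples, the response is modeled as
\begin{align}\label{eqn:model}
 \mathrm{y}=\sum_{i\in\cK}X_i\beta_i^0+\varepsilon .
\end{align}
Here each $X_i$ is an $n\times r$ matrix, and the \emph{model} $\cK$ is a set of
$k$ groups. Whether $\cK$ and the coefficients can be learned reliably depends
on the conditioning of the submatrices of $X=[X_1\ \cdots\ X_m]$ formed by a few
groups.

Counting dimensions shows that $k$ groups can be linearly independent only when
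$n\geq rk$. A surplus of samples makes good conditioning easy: if
$n\geq(1+\gamma)rk$, with $\gamma>0$ and $k$ fixed, then a random design works
for exponentially many groups. Its condition numbers diverge, however, as
$\gamma\to0$. It is natural to ask whether the surplus is necessary, or whether
it is only a defect of random designs.

\subsection{Designs Without Surplus and Our Contributions}
We show that no surplus is necessary. For each fixed $k$, we construct designs
with $n=rk$ whose $\binom mk$ square submatrices all have condition number
bounded independently of $m$ and $r$. The group size need only be
quasi-polynomial in $\log m$, while a volume argument shows that it must be at
least of order $\log m$.

For $k=2$ this is a statement about the worst-case group coherence $\mu_X^g$.
The coherence equals one whenever $n<2r$. We find that at $n=2r$ it can already
be smaller than one by an absolute constant, for a number of groups that exceeds
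every quasi-polynomial in $r$.

\subsection{Relationship to Previous Work}
Bajwa and Mixon \cite{BM} analyzed group thresholding (GroTh) in terms of group
coherence, with the aim of letting $rk$ scale linearly with $n$. They listed
fundamental bounds on group coherence as a problem for future work. Their
guarantees, like those in \cite{BM2,BDC}, concern most models rather than all of
them.

Calderbank, Thompson and Xie \cite{CTX} related worst-case group coherence to
Grassmannian packing in the spectral distance \cite{DHST}. They bounded the
coherence of random subspaces when $r/n$ tends to a limit below $1/2$, and noted
that their analysis excludes $n=2r$. In that case the principal angles between
just two random subspaces fill $[0,\pi/2]$ in the limit \cite{Wachter}, so that
$\mu_X^g\to1$. Lower bounds on the coherence appear in \cite{LS,DHST,IO}.

The largest earlier families we know of at $n=2r$ come from Radon--Hurwitz
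theory. The optimal, equi-isoclinic ones have $O(\log r)$ members \cite{LS,FGI}.
More are obtained by taking graphs of separated matrices in the unit ball of a
linear space whose nonzero elements are invertible. Such a space has dimension
at most the Radon--Hurwitz number $\rho(r)\leq2\log_2r+2$ \cite{Adams,ALP}. At
separation $\eta$, this method therefore gives at most $(1+2/\eta)^{\rho(r)}$
groups. That is polynomial in $r$, and bounded when $r$ is odd.

For general $k$, our designs are real maximum-distance-separable array codes.
Work on the stability of such codes includes frames that retain a surplus
\cite{FM}, and exact codes whose condition number bounds grow with $m$
\cite{RT}. For $k\geq3$ we know of no earlier bound independent of $m$, at any
group size.

The proof borrows several ideas. Lemma~\ref{lem:base} uses generalized Clifford
algebras \cite{Morris} and noncommutative rank \cite{FR,GGOW}; its use of a
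spectral gap is in the spirit of \cite{KLR}. Lemma~\ref{lem:add} is the register
technique of Ben-Or and Cleve \cite{BC}, as used in catalytic computation
\cite{Cat}. Lemma~\ref{lem:order} combines fingerprints \cite{BCWW} with a shift
along a path in a tree, as in the Eilenberg swindle and \cite{JV}.
Lemma~\ref{lem:linear} resembles the perturbative gadgets of \cite{KKR}.

\subsection{Mathematical Convention}
We write $\nN{q}=\{1,\dots,q\}$. The symbols $\|\cdot\|_2$, $\|\cdot\|_F$ and
$\sigma_{\min}$ denote the spectral (or Euclidean) norm, the Frobenius norm and
the least singular value. Projections are orthogonal. Given matrices $A_i$, we
write $A_\cK$ for the block row formed by those with $i\in\cK$. Unless stated
otherwise, constants in $O(\cdot)$ depend only on $k$. Constants written
$C_\epsilon$ may also depend on an accuracy parameter $\epsilon$.

\subsection{Organization}
Section~\ref{sec:main} states the main result and its consequences,
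Section~\ref{sec:proof} proves it, and Section~\ref{sec:conc} lists open
questions. The Appendix collects the standard results that we use.

\section{Group Model Selection at the Minimal Sample Size}\label{sec:main}
\subsection{Problem Formulation}
As in \cite{BM}, designs are real and have orthonormal groups, $X_i^\tT X_i=I$.
The worst-case group coherence is
\[
 \mu_X^g:=\max_{i\neq j}\|X_i^\tT X_j\|_2 .
\]
It is the cosine of the smallest principal angle between two groups.

\begin{definition}
A design $X$ is \emph{$(k,c)$-stable} if $\|X_\cK u\|_2\geq c\|u\|_2$ for every
$k$-subset $\cK\subset\nN{m}$ and every $u\in\R^{rk}$.
\end{definition}

Since $\|X_\cK\|_2\leq\sqrt k$, every $X_\cK$ then has condition number at most
$\sqrt k/c$. A design is $(2,c)$-stable exactly when $\mu_X^g\leq1-c^2$.

\subsection{Main Result and Discussion}
\begin{theorem}[Stable Designs Without Surplus]\label{thm:main}
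For every $k\geq2$ there are positive constants $c_1(k)$ and $c_2(k)$ with the
following property. For all integers $m\geq\max\{k,16\}$ and
\[
 r\geq\exp\big(c_2(k)(\log\log m)^3\big),
\]
there is a $(k,c_1(k))$-stable design with $m$ groups of size $r$ and exactly
$n=rk$ samples.
\end{theorem}

The case $k=2$ reads as follows.

\begin{corollary}[Coherence at Half Dimension]
There is an absolute constant $c>0$ such that, for every sufficiently large $r$,
some design with $n=2r$ has
\[
 m\geq\exp\big(\exp(c(\log r)^{1/3})\big)\qquad\text{and}\qquad\mu_X^g\leq1-c .
\]
\end{corollary}

Thus neither the polynomial growth of the Radon--Hurwitz construction nor its
dependence on the power of two dividing $r$ is intrinsic to the packing problem.

Model selection requires comparing two models. If $m\geq2k$ and $n<2rk$, then
two different coefficient vectors, each with at most $k$ nonzero groups, give
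the same noiseless response. Theorem~\ref{thm:main} attains this limit stably.

\begin{corollary}[Model Selection From $2rk$ Samples]
Let $k\geq1$, and let $X$ be given by Theorem~\ref{thm:main} with $2k$ in place
of $k$. For any $\cK$, $\beta^0$ and $\varepsilon$ in \eqref{eqn:model}, let
$\widehat\beta$ minimize $\|\mathrm{y}-X\beta\|_2$ over vectors with at most $k$
nonzero groups. Then
\[
 \|\widehat\beta-\beta^0\|_2\leq 2\|\varepsilon\|_2/c_1(2k).
\]
In particular, every group whose coefficient norm exceeds this bound is selected.
\end{corollary}
\begin{proof}
The difference $\widehat\beta-\beta^0$ has at most $2k$ nonzero groups, and
minimality gives $\|X(\widehat\beta-\beta^0)\|_2\leq2\|\varepsilon\|_2$.
\end{proof}

There are no exceptional models here, and the detection level does not depend on
$m$, $r$ or $\|\beta^0\|_2$. The estimator takes polynomial time for fixed $k$,
and for $k=1$ it selects the same group as GroTh.

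Some growth of $r$ is unavoidable. In a $(k,c)$-stable design, the first columns
of the groups are $c$-separated unit vectors. Hence $m\leq(1+2/c)^{rk}$, and
$r=\Omega(\log m)$. We do not close the gap between $\log m$ and
$(\log m)^{O((\log\log m)^2)}$. We also note that the proof is probabilistic and
gives no useful numerical value for $c_1(k)$.

\section{Proof of the Main Result}\label{sec:proof}
We index the groups by \emph{labels} $x\in\{0,1\}^d$, where
$d=\lceil\log_2m\rceil$. Lemma~\ref{lem:base} solves the problem when $r$ is
allowed to be exponential in the number of groups. We use it only for a constant
number of symbols. Hashing the labels to these symbols in many ways and taking a
direct sum gives square matrices that are well conditioned apart from a small
null space, caused by collisions. A collision could be repaired if the labels in
$\cK$ agreed on an ordering of $\cK$. The difficulty is that each group must be
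built from its own label alone. Lemmas~\ref{lem:add}--\ref{lem:order} construct
a projection-valued substitute for an ordering, and
Lemmas~\ref{lem:normal}--\ref{lem:linear} turn it into a perturbation of the
individual groups.

Let $\bx=(x_1,\dots,x_k)$ range over tuples of distinct labels, with underlying
set $\cK$. Fix $\epsilon\in(0,1/2)$.

\begin{definition}
A \emph{letter} is a square matrix of norm at most one that is a function of at
most one entry $x_i$ of $\bx$. A \emph{word} is a product of letters. A
matrix-valued function of $\bx$ is \emph{short} if it is a linear combination of
$O(1)$ words of length $O(1)$, with constant coefficients of size $O(1)$. We
write $F\approx G$ if $\|F-G\|_2=O(\epsilon)$ for all $\bx$, and we call $F$
\emph{nearly short} if $F\approx G$ for a short $G$.
\end{definition}

These $O(\cdot)$ bounds do not depend on $d$, on $\epsilon$, or on the size of
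the matrices. Nearly short functions are closed under boundedly many sums,
products and direct sums. They are also closed under transposition, permutation
of the arguments, and tensoring with an identity matrix of any size.

\subsection{Lemmata}
\begin{lemma}\label{lem:base}
There is $c_0=c_0(k)>0$ such that, for every $Q\geq k$, there are an integer
$r_0$ and matrices $b_1,\dots,b_Q\in\R^{kr_0\times r_0}$ of norm at most one,
any $k$ of which form a square matrix with $\sigma_{\min}\geq c_0$.
\end{lemma}
\begin{proof}
We may work over $\C$, since viewing a complex matrix as a real one doubles its
dimensions and preserves its extreme singular values. Let $q$ be a large odd
integer depending on $k$, and let $\zeta$ be a primitive $q$-th root of unity.
Consider unitaries satisfying
\begin{align}\label{eqn:weyl}
 w_i^q=I,\qquad w_iw_j=\zeta w_jw_i\quad(i<j).
\end{align}
Suppose first that $w_1,\dots,w_k$ act irreducibly on a space $\cH$. For
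$c\in\Z_q$, put $a_c:=[w_1^c\ \cdots\ w_k^c]$, a map from $\cH^k$ to $\cH$. We
claim that
\begin{align}\label{eqn:noshrink}
 \dim\cU\leq k\dim\sum_ca_c\,\cU\qquad\text{for every subspace }\cU\subset\cH^k .
\end{align}

Define $\Psi(Y):=q^{-1}\sum_ca_c^*Ya_c$. Its $(i,j)$ block is $\Theta_{ij}Y$,
where $\Theta_{ij}$ is the projection onto the fixed space of the
Frobenius-unitary map $T_{ij}:Y\mapsto w_i^{-1}Yw_j$. Order the index pairs by
$(i,j)<(i',j')$ if $i<i'$ and $j<j'$. For distinct incomparable pairs,
\eqref{eqn:weyl} gives $T_{ij}T_{i'j'}=\xi T_{i'j'}T_{ij}$ with
$\xi\in\{\zeta^{\pm1},\zeta^{\pm2}\}$, which is a primitive $q$-th root of
unity. Thus $\Theta_{ij}T_{i'j'}^c\Theta_{ij}=0$ for $c\neq0$, and so
$\|\Theta_{ij}\Theta_{i'j'}\|_2\leq q^{-1/2}$. The sum of the $\Theta_{ij}$ over
an antichain of size $L$ therefore has norm at most $1+Lq^{-1/2}$.

The diagonal is the only chain of length $k$. After removing one pair $(l,l)$,
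the remaining pairs can be sorted by height into $k-1$ antichains. Averaging
over $l$ gives
\[
 \sum_{i,j}\Theta_{ij}\preceq\big(k-1+k^2q^{-1/2}\big)I+\frac1k\sum_l\Theta_{ll}.
\]
The $\Theta_{ll}$ commute. By irreducibility, their product $\Theta_0$ projects
onto the scalar matrices, and $\sum_l\Theta_{ll}\preceq(k-1)I+\Theta_0$. If $Y$
is a projection of rank at most $\frac12\dim\cH$, then
$\|\Theta_0Y\|_F^2\leq\frac12\tr Y$. For such $Y$ and large $q$, we obtain
\begin{align}\label{eqn:gap}
 \|\Psi(Y)\|_F^2\leq\Big(k-\frac1{2k}+\frac{k^2}{\sqrt q}\Big)\tr Y
 \leq k\Big(1-\frac k{\sqrt q}\Big)^2\tr Y .
\end{align}
Moreover, for $i\neq j$,
\[
 (\Theta_{ij}I)^*(\Theta_{ij}I)=q^{-2}\sum_{c,c'}\big(w_j^{-c}w_i^{c'}w_j^c\big)w_j^{-c'}=q^{-1}I,
\]
because the sum over $c$ vanishes unless $c'=0$. Hence
$\Psi(I)\succeq(1-k/\sqrt q)I$.

Let $P$ and $Y$ project onto $\cU$ and $\sum_ca_c\,\cU$. If
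$\tr Y\leq\frac12\dim\cH$, then
\[
 (1-k/\sqrt q)\tr P\leq\tr(P\Psi(I))=\tr(P\Psi(Y))\leq\sqrt{\tr P}\,\|\Psi(Y)\|_F,
\]
and \eqref{eqn:gap} gives $\tr P\leq k\tr Y$. Otherwise, put $Y':=I-Y$ and
$P':=I-P$. The positive matrix $\Psi(Y')$ vanishes on $\cU$ and has trace
$k\tr Y'$. Therefore
\[
 (k\tr Y')^2\leq\tr P'\cdot\|\Psi(Y')\|_F^2\leq\tr P'\cdot k\tr Y'.
\]
Thus $k\tr Y'\leq\tr P'$, which is again $\tr P\leq k\tr Y$. This proves
\eqref{eqn:noshrink}.

Apply Proposition~\ref{prop:rank} to the maps $\cH^k\to\cH^k$ that have $a_c$ in
one block row and zeros elsewhere. By \eqref{eqn:noshrink}, there are $L$ and
$A_c\in\C^{kL\times L}$ such that the matrices
\begin{align}\label{eqn:b}
 b_j:=\sum_cA_c\otimes w_j^c
\end{align}
form an invertible matrix $[b_1\ \cdots\ b_k]$. The same is true for every
multiple of $L$, by direct sums. The relations \eqref{eqn:weyl} on $k$
generators have only finitely many irreducible representations, since these are
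representations of one finite group. A common multiple $L$ and a generic choice
of $(A_c)$ therefore work for all of them at once. Scale so that
$\sum_c\|A_c\|_2\leq1$, and let $c_0$ be the smallest of the finitely many
resulting least singular values.

Finally, take $q\times q$ unitaries $S,Z$ of order $q$ with $SZ=\zeta ZS$. The
matrices $w_j:=Z^{\otimes(j-1)}\otimes S\otimes I^{\otimes(Q-j)}$,
$j\in\nN{Q}$, satisfy \eqref{eqn:weyl}. Define $b_j$ by \eqref{eqn:b}. Any $k$
of the $w_j$, listed in increasing order, decompose orthogonally into the
irreducible representations above. The bound $c_0$ follows.
\end{proof}

The next lemma supplies short functions. A \emph{register} is a tensor factor
whose standard basis is indexed by a finite set. Let $t$ denote the contents of
some registers, and let $f(t,\bx)$ take values in a finite abelian group
$\Gamma$. Consider the permutation matrix that adds $f$ to a separate
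$\Gamma$-valued register and changes nothing else. We call $f$ \emph{addable}
if, after adjoining scratch registers, this matrix is a word of length $O(1)$
whose letters are permutation matrices. The scratch registers may have any
initial contents, and these are restored. A sum of boundedly many addable
functions is addable.

\begin{lemma}\label{lem:add}
\begin{enumerate}
\item[(a)] Fix $i,i'$, and let $\alpha_j(t,x_i),\beta_j(t,x_{i'})\in\Z_q^M$ for
$j\in\nN{L}$. The vector $(\langle\alpha_j,\beta_j\rangle)_j$ is addable with
$O(LM\log q)$ bits of scratch.
\item[(b)] Let $(f_j)_j\in\Z_q^L$ be addable, and let $g_j$ be fixed elements of
a finite abelian group of exponent $\gamma\geq2$. Then $\sum_j\one[f_j=0]g_j$ is
addable with $O(Lq\log\gamma)$ further bits of scratch.
\item[(c)] If $f\in\Z_2$ is addable, then the diagonal projection onto $\{f=1\}$
is short.
\end{enumerate}
\end{lemma}
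\begin{proof}
For (a), use scratch vectors $u_j\in\Z_q^M$ and perform four steps, each for all
$j$ at once. Add $\alpha_j$ to $u_j$. Add $\langle u_j,\beta_j\rangle$ to target
$j$. Subtract $\alpha_j$ from $u_j$. Subtract $\langle u_j,\beta_j\rangle$ from
target $j$. Each step is a letter.

For (b), use scratch counters $c_j\in\Z_q$ and scratch tables
$v_j:\Z_q\to\Z_\gamma$. Let $A$ add one to every $v_j(c_j)$. Let $A'$ add
$\sum_jv_j(c_j+f_j)g_j$ to the target; this is a constant permutation conjugated
by the addition of $(f_j)$ to the counters. Performing $A,A',A^{-1},A'^{-1}$ in
that order has the required effect.

For (c), let $A$ add $f$ to a scratch bit, and let $Z=\mathrm{diag}(1,-1)$ act
on that bit. The projection is $(I-ZAZA^\tT)/2$.
\end{proof}

The Hamming distance $\sum_l\big(\alpha_l(1-\beta_l)+(1-\alpha_l)\beta_l\big)$
between two bit strings is an inner product. Lemma~\ref{lem:add} thus lets us
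test strings for equality, by taking $q$ larger than their length.

We next use hashing to select a proper subset of $\cK$ everywhere except on one
subspace, and we arrange access to many orthogonal copies of that subspace. Let
$e_0$ be the basis vector of $\R^{\Z_2^N}=\R^{2^N}$ indexed by zero.

\begin{lemma}\label{lem:copies}
For $N\geq2$ there is a space $\cH$ with
$\log\dim\cH\leq C_\epsilon(N\log d+N^3)$ that carries the following objects,
which depend on $\bx$ only through $\cK$:
\begin{enumerate}
\item[(i)] short projections $G_J$, for $\emptyset\neq J\subseteq\cK$, whose sum
is $I$;
\item[(ii)] a linear, multiplicative, transpose-preserving map $\pi$ from
$2^N\times2^N$ matrices to operators on $\cH$, such that
$\pi(e_0e_0^\tT)=G_\cK$ and $\pi$ takes nearly short functions to nearly short
functions.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Q$ be a sufficiently large power of two of order $N^2/\epsilon^2$, and put
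$s:=6Qd$. Take hash functions $h_1,\dots,h_s$ and a symmetric orthogonal matrix
$W$ from Proposition~\ref{prop:random}. Let $\cB\subset\nN{s}$ index the hash
functions that are constant on $\cK$. The compression of $W$ to $\R^\cB$ then
has norm at most $\epsilon/N$. The space $\cH$ consists of registers
$t=(t_1,\dots,t_N)\in\nN{s}^N$, a register $w\in\Z_2^N$, and scratch.

\emph{The projections.} Let $z(x)$ be the concatenation of the binary expansions
of $h_{t_1}(x),\dots,h_{t_N}(x)$. It has $L:=N\log_2Q$ bits. Let $G_J$ project
onto those basis vectors for which $J$ is the set of labels in $\cK$ with
lexicographically largest $z$. Thus $G_\cK$ projects onto $\{t\in\cB^N\}$.

For two labels $x,y$ and $j\in\nN{L}$, let $f_j$ be the Hamming distance between
the first $j-1$ bits of $z(x)$ and $z(y)$, plus $1-z(x)_j+z(y)_j$. Then
$\one[z(x)>z(y)]=\sum_j\one[f_j=0]$. By Lemma~\ref{lem:add} with $q:=kL+2$,
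these comparison indicators are short. Each $G_J$ is a bounded polynomial in
them, which proves (i).

\emph{Two permutations.} We have $t_a\in\cB$ exactly when the Hamming distances
from $h_{t_a}(x_1)$ to the other $h_{t_a}(x_i)$ sum to zero. By
Lemma~\ref{lem:add}, the following are words of bounded length:
\begin{itemize}
\item $A$, which adds $\one[t_a\notin\cB]$ to $w_a$ for every $a$;
\item $A'$, which adds $\#\{a:t_a\in\cB\}$ to a scratch counter modulo $N+1$.
\end{itemize}
All the scratch in this proof takes $O(L^2\log L)\leq C_\epsilon N^3$ bits,
which gives the bound on $\dim\cH$.

\emph{The copies.} Let $(u_j)$ be an orthonormal eigenbasis of the compression
of $W$ to $\R^\cB$, chosen as a function of $\cB$. Write
$Wu_j=\lambda_ju_j+(1-\lambda_j^2)^{1/2}u_j'$. The $u_j'$ are orthonormal and
perpendicular to $\R^\cB$, and $W$ acts as a reflection on each plane spanned by
$u_j,u_j'$. Let $\widetilde W$ exchange $u_j$ with $u_j'$ and agree with $W$ on
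the orthogonal complement of these planes. Then $\widetilde W$ is symmetric and
orthogonal, and
\[
 \widetilde W\R^\cB\perp\R^\cB,\qquad\|W-\widetilde W\|_2\leq2\epsilon/N .
\]
Suppressing the scratch, consider the orthonormal vectors
\[
 [t,v,w]:=\Big(\bigotimes_{a=1}^N\widetilde W^{v_a}e_{t_a}\Big)\otimes e_w,
 \qquad t\in\cB^N,\quad v,w\in\Z_2^N .
\]
Let $\cE$ be their span, tensored with the scratch, and let $P_\cE$ project onto
it. Define $\pi(M)$ to act as $M$ on the coordinate $v$ of $\cE$, and as zero on
$\cE^\perp$. This map is linear, multiplicative, transpose-preserving and
contractive, and $\pi(e_0e_0^\tT)=G_\cK$.

\emph{Shortness of $\pi$.} Split each factor $\R^s$ into $\R^\cB$,
$\widetilde W\R^\cB$, and the orthogonal complement of their sum. On any tensor
product of such pieces, $A'\widetilde W^{\otimes N}A'\widetilde W^{\otimes N}$
adds to the counter the number of factors of the first two kinds. Subtract $N$,
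and use the resulting operation in the proofs of Lemma~\ref{lem:add}(b) and (c).
The other steps in those proofs do not touch $t$, so they apply separately on
each such tensor product. This expresses $P_\cE$ as a bounded combination of
bounded products of letters and copies of $\widetilde W^{\otimes N}$.

Next, let $\Lambda$ apply $\widetilde W^{w_a}$ to the $a$-th factor $\R^s$, for
every $a$. On $\cE$, the operator $\Lambda$ replaces $v$ by $v+w$, and $A$
replaces $w$ by $w+v$. Hence $\Sigma:=\Lambda A\Lambda$ exchanges $v$ and $w$,
and
\[
 \pi(M)=P_\cE\,\Sigma^\tT M_w\,\Sigma\,P_\cE ,
\]
where $M_w$ is $M$ acting on the register $w$. Replacing $\widetilde W$ by $W$
changes each of $\Lambda$ and $\widetilde W^{\otimes N}$ by at most $2\epsilon$,
and turns them into constant letters. This proves (ii).
\end{proof}

The following lemma is the central step. It removes the exceptional subspace
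$\ran G_\cK$ by shifting it along the common prefix of the labels.

\begin{lemma}\label{lem:order}
In every dimension at least $\exp(C_\epsilon\log^3d)$ there is a nearly short,
projection-valued function $\Pi(\bx)$ such that, for each $\cK$, the sum of
$\Pi(\bx)$ over the $k!$ orderings $\bx$ of $\cK$ is $I$.
\end{lemma}
\begin{proof}
A \emph{splitter} is a family of nearly short projections $\Pi_J$, indexed by
the nonempty \emph{proper} subsets $J\subset\cK$, which depend only on $(\cK,J)$
and sum to $I$. We first construct a splitter.

Put $f_0(x):=e_0$. For $a\in\nN{d}$, choose unit vectors $f_a(x)$ that depend
only on the first $a$ bits of $x$, such that different prefixes of length $a$
have inner product $O(\epsilon)$. Place the vectors for different $a\geq0$ in
orthogonal coordinate blocks. By Proposition~\ref{prop:random}(c), they fit in
$\R^{2^N}$ with $2^N\leq C_\epsilon d^2$. Apply Lemma~\ref{lem:copies} with this
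$N$.

Let $\ell<d$ be the length of the longest common prefix of $\cK$. For
$a\leq\ell$, let $g_a$ be the common value of $f_a$ on $\cK$. Write $x[a]$ for
the $a$-th bit of $x$, and put $J_*:=\{x\in\cK:x[\ell+1]=1\}$. This is a
nonempty proper subset of $\cK$. For $b\in\{0,1\}$, define the letters
\[
 D^b(x):=\sum_{0\leq a<d:\ x[a+1]=b}f_a(x)f_a(x)^\tT,\qquad
 S(x):=\sum_{0\leq a<d}f_{a+1}(x)f_a(x)^\tT .
\]
In a block with $a>\ell$, any product of the projections $f_a(x)f_a(x)^\tT$ over
all $x\in\cK$ has norm $O(\epsilon)$, because two adjacent factors have
different prefixes. Working block by block, we find for every nonempty proper $J$
that
\begin{gather*}
 \prod_{x\in\cK}\big(D^0(x)+D^1(x)\big)\approx D:=\sum_{a\leq\ell}g_ag_a^\tT,\\
 \prod_{x\in J}D^1(x)\prod_{x\in\cK\setminus J}D^0(x)\approx\one[J=J_*]\,g_\ell g_\ell^\tT .
\end{gather*}
Also $DS(x_1)D=\sum_{a<\ell}g_{a+1}g_a^\tT$. It follows that
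\[
 T:=I-\pi(D)+\pi\Big(\sum_{a<\ell}g_{a+1}g_a^\tT\Big)
\]
is nearly short and depends only on $\cK$. It is a partial isometry, with
\[
 T^\tT T=I-\pi(g_\ell g_\ell^\tT),\qquad
 TT^\tT=I-\pi(e_0e_0^\tT)=\sum_{J\neq\cK}G_J .
\]
Consequently,
\begin{align}\label{eqn:split}
 \Pi_J:=T^\tT G_JT+\one[J=J_*]\,\pi(g_\ell g_\ell^\tT)
\end{align}
are projections that sum to $I$.We now have a splitter on a space $\cH$ of dimension
$n_0\leq\exp(C_\epsilon\log^3d)$. Repeat the construction on $\R\oplus\cH$ with
new inputs. For proper $J$, take $G_J:=0\oplus\Pi_J$. Take $\pi(M):=UMU^\tT$,
where $U$ is a constant isometry sending $e_0$ to the new coordinate. Then
\eqref{eqn:split} gives a splitter in dimension $n_0+1$. Direct sums of copies
of these two splitters give one in every dimension at least $n_0^2$.

The same argument applies to label sets of each size from $2$ to $k$. Take $k-1$
tensor factors of a common dimension $n'$ in which all of these splitters exist.
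Start from the ordered partition of $\cK$ with a single part. At step $i$, split
the first non-singleton part into $J$ followed by its complement, and place the
corresponding projection $\Pi_J$ on factor $i$. Each sequence of $k-1$ such
choices ends in an ordering of $\cK$. The associated tensor products are
mutually orthogonal projections with sum $I$. Let $\Pi(\bx)$ be the sum of those
that end in $\bx$. Finally, the dimensions $(n')^{k-1}$ and $(n'+1)^{k-1}$ are
coprime, so direct sums give every dimension that is at least their product.
\end{proof}

For a matrix function $M$ of one label, write $M(\cK):=\sum_{y\in\cK}M(y)$.

\begin{lemma}\label{lem:normal}
Let $F_{\cK,x}\in\R^{kr'\times r'}$ depend only on $\cK$ and on $x\in\cK$.
Suppose that the $k$ square blocks of $F_{\cK,x_1}$ are nearly short. Then there
are $R=O(1)$ and matrix functions $M_0,\dots,M_R$ of one label, with norms
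$O(1)$ and dimensions at most $C_\epsilon r'd^k$, such that
\begin{align}\label{eqn:normal}
 F_{\cK,x}\otimes I_{d^k}\approx M_R(\cK)\cdots M_1(\cK)M_0(x).
\end{align}
The same statement holds without the factor $I_{d^k}$.
\end{lemma}
\begin{proof}
Average a short approximation over the orderings of $\cK$ with $x_1=x$. This
reduces the problem to the sum of a single word over those orderings, multiplied
on the left by a constant matrix. Indeed, a bounded sum of products of the form
\eqref{eqn:normal} is again of that form. To see this, pad the products to equal
length using $I=\sum_{y\in\cK}I/k$, and combine them into a block row, block
diagonal matrices and a block column.

Adjoin $k$ factors $\R^d$, and take matrices $U_y$ with
$U_y^\tT U_{y'}\approx\one[y=y']I_d$ from Proposition~\ref{prop:random}(c). We
use factor $i$ to remember $x_i$. All sums below are over $y\in\cK$, and a
subscript outside parentheses indicates the factor. Apply the following
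operators in order:
\begin{enumerate}
\item $(U_x)_1$, and then $\sum_y(U_y)_i$ for $i=2,\dots,k$;
\item $I-\sum_y(U_yU_y^\tT)_i(U_yU_y^\tT)_j$ for each $i<j$;
\item $\sum_yM(y)\otimes(U_yU_y^\tT)_i$ for each letter $M(x_i)$ of the word,
from right to left;
\item $\sum_y(U_y^\tT)_i$ for each $i$, and then the constant matrix.
\end{enumerate}
Up to an error $O(\epsilon)$, the first step sums over all assignments of
$x_2,\dots,x_k$. The second deletes assignments with a repeated label, the third
applies the word, and the fourth erases the assignment. Every operator after the
first has the form $M(\cK)$, which proves \eqref{eqn:normal}. To remove
$I_{d^k}$, compress both sides by a fixed unit vector of $\R^{d^k}$.
\end{proof}

The last lemma realizes a product of the form \eqref{eqn:normal} as the leading
term of a Schur complement. We write $B^+$ for the pseudoinverse of $B_\cK$, and
$B^+_y$ for its block row indexed by $y\in\cK$.

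\begin{lemma}\label{lem:linear}
For every $C_*\geq1$ there are $\delta,c>0$, depending only on $k$ and $C_*$,
with the following property. Let $n=kr$ and $d\leq\delta n$. Let
$B_x\in\R^{n\times r}$ have norm at most one. Let $M_0,\dots,M_R$ be matrix
functions of one label, with $1\leq R\leq C_*$, norms at most $C_*$ and
dimensions at most $C_*n$. Let $F_\cK$ be the $n\times n$ matrix with block
columns $M_R(\cK)\cdots M_1(\cK)M_0(x)$, $x\in\cK$. Suppose that, for every
$\cK$,
\begin{enumerate}
\item[(i)] $\dim\ker B_\cK\leq\delta n$ and $\|B^+\|_2\leq C_*$;
\item[(ii)] $\dist(F_\cK u,\ran B_\cK)\geq\|u\|_2/C_*$ for all $u\in\ker B_\cK$;
\item[(iii)] $\tr\big(M_R(y_R)\cdots M_0(y_0)B^+_{y_0}\big)=0$ for all
$y_0,\dots,y_R\in\cK$.
\end{enumerate}
Then there are $A_x\in\R^{n\times r}$ such that $\|A_x\|_2\leq2$ for all $x$ and
$\sigma_{\min}(A_\cK)\geq c$ for all $\cK$.
\end{lemma}
\begin{proof}
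In this proof, implied constants depend on $k$ and $C_*$, but not on $\delta$.
Let $V_1,\dots,V_R$ be independent matrices with $n$ rows and independent
$N(0,1/n)$ entries, where $V_a$ has as many columns as $M_a$. Put
\begin{align}\label{eqn:E}
 E_x:=V_1M_0(x)+\sum_{a=1}^{R-1}V_{a+1}M_a(x)V_a^\tT B_x+M_R(x)V_R^\tT B_x .
\end{align}
We say that the summand containing $M_a$ has \emph{type} $a$. Define
$Z_j:=E_\cK(B^+E_\cK)^{j-1}$.

\emph{Expectations.} We claim that, in spectral norm,
\begin{align}\label{eqn:mean}
 \E Z_j=O(\delta)\quad(1\leq j\leq R),\qquad\E Z_{R+1}=k^{-R}F_\cK+O(\delta).
\end{align}
Block column $x$ of $Z_j$ is the sum of
$E_{y_{j-1}}B^+_{y_{j-1}}\cdots E_{y_1}B^+_{y_1}E_x$ over $y_i\in\cK$. Expanding
by \eqref{eqn:E} gives $O(1)$ monomials, each an alternating product of bounded
deterministic matrices and Gaussian matrices. Those with an odd number of
Gaussian factors have mean zero.

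For a monomial with $2g$ Gaussian factors, apply Wick's formula. A pairing
contributes $n^{-g}$, times a matrix of bounded norm, times one trace of size
$O(n)$ for each closed index loop. There are at most $g$ loops, and there can be
$g$ only if every pair joins some $V_a$ to a $V_a^\tT$. To see this, note that
only the $2g-1$ interior deterministic matrices can lie on loops. If no loop
consists of just one of them, then there are at most $g-1$ loops. Otherwise, two
neighboring factors $V_a$ and $V_a^\tT$ are paired; remove them together with
that loop, and use induction.

Since $1/n\leq\delta$, we need only consider monomials in which $V_a$ and
$V_a^\tT$ occur equally often for every $a$. All types then occur equally often.
For $j\leq R+1$, this forces $j=R+1$ with each type occurring once, and there is
then only one pairing. It links the matrices $M_a$ into a single product
$M_R\cdots M_0$, so every closed loop passes through one of the $R$ factors
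$B_y^+$. To have $R$ loops, each such factor must lie on a loop of its own.

Follow the index line that leaves a factor $B_y^+$ to the right and enters a
summand of type $b$. It next emerges at the right end of the summand of type
$b+1$, with types read modulo $R+1$. Hence there are $R$ loops only if the
types, from left to right, are a cyclic rotation of $R,R-1,\dots,0$. A
nontrivial rotation has type $0$ immediately to the left of type $R$. It
therefore contains the trace in (iii), and it vanishes. The unrotated order
contributes
\[
 \Big(\sum_{y\in\cK}\kappa_yM_R(y)\Big)\cdots\Big(\sum_{y\in\cK}\kappa_yM_1(y)\Big)M_0(x),
 \qquad\kappa_y:=\frac1n\tr(B_y^+B_y).
\]
Here $B_y^+B_y$ is an $r\times r$ diagonal block of a projection of corank at
most $\delta n$. Thus $|\kappa_y-1/k|\leq\delta$, which proves \eqref{eqn:mean}.

\emph{Concentration.} Let $\Omega$ be the convex set on which every $\|V_a\|_2$
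is at most a large constant. Its complement has probability at most $Re^{-n}$.
For unit vectors $u,u'$ and $j\leq R+1$, the function $\langle u',Z_ju\rangle$
is bounded and $O(1)$-Lipschitz on $\Omega$ in the Frobenius norm. Extend it to
a bounded $O(1)$-Lipschitz function on the whole space. Since the original
function has bounded second moment, this changes the mean by $O(e^{-n/2})$. By
Gaussian concentration, the extension deviates from its mean by more than $\tau$
with probability at most $2\exp(-\Omega(n\tau^2))$.

Let $P$ and $P'$ project onto $\ker B_\cK$ and $(\ran B_\cK)^\perp$. These
spaces have equal dimension, and their unit spheres have $1/4$-nets of size at
most $9^{\delta n}$. There are at most $2^{dk}\leq e^{k\delta n}$ sets $\cK$.
Take $\tau$ to be a large constant times $\sqrt\delta$, and apply a union bound.
For small $\delta$ we obtain a point of $\Omega$ at which, for all $\cK$,
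\begin{align}\label{eqn:conc}
 P'Z_jP=O(\sqrt\delta)\quad(j\leq R),\qquad
 P'Z_{R+1}P=k^{-R}P'F_\cK P+O(\sqrt\delta).
\end{align}

\emph{Inversion.} Set $A_x:=B_x+\theta E_x$, with $\theta>0$ small. Write
$A_\cK$ as a $2\times2$ block matrix with respect to $P$ and $P'$. The block
from $(\ker B_\cK)^\perp$ to $\ran B_\cK$ has an inverse of norm $O(1)$. By the
Neumann series and \eqref{eqn:conc}, its Schur complement is
\[
 \sum_{j\geq1}(-1)^{j-1}\theta^jP'Z_jP
 =(-1)^R\theta^{R+1}k^{-R}P'F_\cK P+O\big(\theta\sqrt\delta+\theta^{R+2}\big).
\]
Choose $\theta$ sufficiently small, and then $\delta$. By (ii), this square
matrix has least singular value at least $\theta^{R+1}k^{-R}/(2C_*)$. Block
inversion gives $\|A_\cK^{-1}\|_2=O(\theta^{-R-1})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
We will verify the hypotheses of Lemma~\ref{lem:linear} with a constant $C_*$
that depends only on $k$. The parameters $\delta>0$ and
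$Q:=\lceil2k^2/\delta\rceil$ will be fixed last.

\emph{The unperturbed design.} Take $b_1,\dots,b_{Q+k}$ from
Lemma~\ref{lem:base}. For $s\geq6Qd$, take hash functions $h_1,\dots,h_s$ with
values in $\nN{Q}$ from Proposition~\ref{prop:random}(a). Define
\[
 B'_x:=\bigoplus_{t=1}^sb_{h_t(x)} .
\]
In summand $t$, the matrix $B'_\cK$ first adds up the coefficient blocks that
have the same hash value, and then applies at most $k$ distinct matrices $b_j$.
Its nonzero singular values are therefore at least $c_0$. The summand is
invertible unless two labels collide, and this happens for at most a fraction
$k^2/Q\leq\delta/2$ of the indices $t$.

\emph{A repair that uses an ordering.} Given an ordering $\bx$ of $\cK$, call
$x_i$ a \emph{repeat} at $t$ if $h_t(x_i)=h_t(x_j)$ for some $j<i$. Let
$\phi(\bx)$ have the same shape as $B'_\cK$, with block columns indexed by
labels. In summand $t$, its block for the label $x_i$ is $b_{Q+i}$ if $x_i$ is a
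repeat, and zero otherwise.

For a null vector $u$ in summand $t$, the blocks sharing a hash value sum to
zero. The repeats therefore carry at least a fraction $1/k$ of $\|u\|_2^2$. The
symbols in use, together with the symbols $Q+i$ assigned to the repeats, are
exactly $k$ distinct symbols. Lemma~\ref{lem:base} now gives
\begin{align}\label{eqn:repair}
 \dist\big(\phi(\bx)u,\ran B'_\cK\big)\geq\frac{c_0}{\sqrt k}\|u\|_2
 \qquad(u\in\ker B'_\cK).
\end{align}
The indicators of repeats are bounded polynomials in equality indicators. By
Lemma~\ref{lem:add}, the square blocks of $\phi$ become short once we tensor
$\phi$ and $B'$ with the identity on a scratch space. We do so. The scratch
dimension depends on $Q$, but the bounds in the definition of shortness do not.

\emph{Removing the ordering.} Let $n_1:=\lceil\exp(C_\epsilon\log^3d)\rceil$,
and take $\Pi$ from Lemma~\ref{lem:order} in dimension $n_1$. Put
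\[
 F'_\cK:=\sum_{\bx\text{ ordering }\cK}\phi(\bx)\otimes\Pi(\bx).
\]
This matrix has nearly short blocks and depends only on $\cK$. Both $F'_\cK$ and
$B'_\cK\otimes I_{n_1}$ decompose orthogonally along the ranges of the
$\Pi(\bx)$. Hence they satisfy \eqref{eqn:repair} in place of $\phi(\bx)$ and
$B'_\cK$.

To reach every group size, we add one more summand, of size $e\geq n_1$. On it
the unperturbed design is zero. The ordered repair sends the block of $x_i$
identically to the $i$-th block of $\R^{ke}$. Combining these repairs with
Lemma~\ref{lem:order} in dimension $e$ gives an orthogonal $ke\times ke$ matrix
$F''_\cK$, which has nearly short blocks and depends only on $\cK$. Define
\[
 B_x:=\big(B'_x\otimes I_{n_1}\otimes I_{d^k}\otimes\mathrm{diag}(1,-1)\big)\oplus0_{ke\times e}.
\]
The group size is $r=sz+e$, where the integer $z\geq n_1$ does not depend on $s$
or $e$.

Apply the first form of Lemma~\ref{lem:normal} to $F'$ and the second form to
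$F''$. After padding to a common length $R\geq1$, call the factors $M_a'$ and
$M_a''$. Put $M_a:=(M'_a\otimes I_2)\oplus M''_a$. The resulting product
satisfies
\[
 F_\cK\approx(F'_\cK\otimes I_{d^k}\otimes I_2)\oplus F''_\cK .
\]

\emph{Checking the hypotheses.} The factor $\mathrm{diag}(1,-1)$ changes neither
the kernel nor the range of $B_\cK$. We can therefore fix $\epsilon$, depending
only on $k$, so that condition (ii) of Lemma~\ref{lem:linear} holds whenever
$C_*\geq2\sqrt k/c_0$. The same factor appears in $B^+$, while the $M_a$ act
trivially on it, and $B^+$ vanishes on the extra summand. This gives condition
(iii).

Now require
\begin{align}\label{eqn:se}
 n_1\leq e<n_1+z,\qquad s\geq\max\{6Qd,\ d^k,\ 4d/\delta\}.
\end{align}
Then $d\leq\delta n$ and $e/r\leq2/s\leq\delta/2$. Together with the bound on
collisions, this gives condition (i) whenever $C_*\geq1/c_0$. Since
$ed^k\leq2r$, all the $M_a$ have dimensions at most $C_\epsilon n$. Their norms
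and their number are $O(1)$. Thus a single $C_*$ depending only on $k$ works for
all $\delta$. We now fix $\delta$ as in Lemma~\ref{lem:linear}, which also fixes
$Q$.

With these choices, $z\leq\exp(O(\log^3d))$ and $\log d=O(\log\log m)$. For
$c_2(k)$ large enough, every $r\geq\exp(c_2(k)(\log\log m)^3)$ can therefore be
written as $sz+e$ subject to \eqref{eqn:se}. Lemma~\ref{lem:linear} supplies
matrices $A_x\in\R^{kr\times r}$. Keep any $m$ labels, and set
\[
 X_x:=A_x(A_x^\tT A_x)^{-1/2}.
\]
These groups are orthonormal. Since $\|A_x\|_2\leq2$, we have
$\sigma_{\min}(X_\cK)\geq c/2=:c_1(k)$ for every $\cK$.\hfill$\square$

\section{Conclusions}\label{sec:conc}
For each fixed model order, a design can be uniformly well conditioned on all
models with no surplus of samples, using groups of size quasi-polynomial in
$\log m$. In particular, the worst-case group coherence at $n=2r$ can stay
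bounded away from one far beyond the reach of linear constructions. Three
questions remain open. The first is whether $r$ can be polynomial in $\log m$.
The second is how the best condition number depends on $k$. The third is whether
superpolynomially many half-dimensional subspaces can have coherence arbitrarily
close to the limiting Welch value $1/\sqrt2$.

\appendix
\section*{Appendix: Standard Results}
The first result is the shrunk-subspace criterion for noncommutative rank; see
\cite{FR,GGOW}.

\begin{proposition}\label{prop:rank}
Let $L_1,\dots,L_j$ be complex square matrices of the same size. If
$\dim\sum_iL_i\,\cU\geq\dim\cU$ for every subspace $\cU$, then
$\sum_iA_i\otimes L_i$ is invertible for some complex square matrices $A_i$ of a
common size.
\end{proposition}

The second collects three consequences of concentration bounds found in
\cite{Ver}. That book also contains the Gaussian concentration and norm bounds
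used in Lemma~\ref{lem:linear}.

\begin{proposition}\label{prop:random}
Let $Q\geq2$ and $s\geq6Qd$.
\begin{enumerate}
\item[(a)] There are $h_1,\dots,h_s:\{0,1\}^d\to\nN{Q}$ such that, for all
$x\neq y$, the set $\cB_{xy}:=\{t:h_t(x)=h_t(y)\}$ has at most $2s/Q$ elements.
\item[(b)] If $s$ is even, then there is also a symmetric orthogonal $s\times s$
matrix $W$ whose compression to every $\R^{\cB_{xy}}$ has norm $O(Q^{-1/2})$.
\item[(c)] There are matrices $U_x$, $x\in\{0,1\}^d$, with $d$ columns and
$C_\epsilon d$ rows, such that $\|U_x^\tT U_y-\one[x=y]I\|_2\leq\epsilon$. In
particular, their normalized first columns have pairwise inner products
$O(\epsilon)$.
\end{enumerate}
\end{proposition}
\begin{proof}
For (a), choose the hash values independently and uniformly. By Chernoff's
bound, each of the fewer than $4^d$ pairs fails with probability at most
$e^{-s/(3Q)}\leq e^{-2d}$.

For (b), let $W$ be the reflection in a uniformly random subspace of dimension
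$s/2$. For a fixed unit vector $u$, concentration on the sphere gives
$\Pr(|\langle u,Wu\rangle|>\tau)\leq2\exp(-\Omega(s\tau^2))$. Take a union bound
over the pairs $x,y$ and over $1/4$-nets of size at most $9^{2s/Q}$.

For (c), take independent Gaussian entries of variance $1/(C_\epsilon d)$. The
Gram matrix of $[U_x\ U_y]$ is within $\epsilon$ of the identity except with
probability $2\exp(-\Omega(\epsilon^2C_\epsilon d))$. For large $C_\epsilon$, a
union bound over the pairs completes the proof.
\end{proof}

\end{document}
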